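# Noise-Free Repulsive Ensembles Almost Surely Miss Their Target Unless It Is a Point Mass

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularising an averaged loss with the maximum mean discrepancy gives a strictly convex objective on probability measures. Its Wasserstein gradient flow is a deterministic ensemble whose members repel each other. Wild et al. (2023) asked which conditions on the initial distribution make this ensemble converge to the global minimiser. We give an almost sure negative answer in every dimension. Fix an analytic kernel and any bounded, compactly supported initial density. For almost every analytic loss, the flow stays bounded away from the minimiser unless the minimiser is a point mass. The result rests on a quantitative collapse theorem: after a Gaussian perturbation of the loss of size $\varepsilon$, with high probability all stationary ensembles have at most $\operatorname{polylog}(1/\varepsilon)$ distinct members, however many particles are used. We then show that the flow cannot give these members their optimal weights.

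## 1 Introduction

Deep ensembles quantify uncertainty by training several networks from random initialisations (Lakshminarayanan et al., 2017). Wild et al. (2023) connected them to generalised variational inference (Knoblauch et al., 2022) by viewing an ensemble as the Wasserstein gradient flow (WGF) of a regularised objective. In this correspondence, the Kullback–Leibler divergence (KL) produces noise and the maximum mean discrepancy (MMD) produces repulsion. When the KL is present, they prove convergence to the global minimiser $Q^*$ under ergodicity assumptions.

Their analysis leaves open the **deep repulsive ensemble (DRE)**, which uses the MMD alone. This case decides whether a strictly convex objective suffices for a correct algorithm, or whether the noise is essential. Their Appendix F shows that DRE can get stuck when started from certain finitely supported measures. It suggests that a condition on the initial distribution $Q_0$ might restore convergence, as having a density does for Stein variational gradient descent (Lu et al., 2019). They also leave open when $Q^*$ has a density.

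We address both questions for almost every analytic loss. Theorem 1 shows that $Q^*$ and all other stationary measures are finitely supported, with one polylogarithmic bound on the number of atoms. Theorem 2, our main result, shows that DRE started from any prescribed bounded, compactly supported density can converge to $Q^*$ only if $Q^*$ has a single atom. Thus DRE is asymptotically exact only when its target expresses no uncertainty. The failure requires no spurious local minima of the loss.

Section 2 introduces the setting and reviews earlier work. Section 3 states the results, and Section 4 gives examples that delimit them. The proofs are in Appendices A–E.

## 2 Regularisation without noise

### 2.1 The objective and its gradient flow

Let $\ell:\mathbb R^J\to\mathbb R$ be a loss, $P\in\mathcal P(\mathbb R^J)$ a reference measure and $\lambda>0$. Let $\kappa$ be a kernel with reproducing kernel Hilbert space (RKHS) norm $\|\cdot\|_\kappa$, and write $\mu_Q=\int\kappa(\cdot,\theta)\,dQ(\theta)$. The objective and its minimiser are

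$$L(Q):=\int\ell\,dQ+\lambda\|\mu_Q-\mu_P\|_\kappa^2,\qquad Q^*:=\operatorname*{arg\,min}_{Q\in\mathcal P(\mathbb R^J)}L(Q).\tag{1}$$

The first variation of $L$ is $U_Q:=\ell+2\lambda(\mu_Q-\mu_P)$, and we put $U^*:=U_{Q^*}$. For compactly supported $Q_0$, the WGF is

$$\dot X_t(x)=-\nabla U_{Q_t}(X_t(x)),\qquad X_0(x)=x,\qquad Q_t=X_t\#Q_0.\tag{2}$$

If $Q_0$ is an empirical measure of $N_E$ points, this is DRE with $N_E$ members. A measure $Q$ is **stationary** if $\nabla U_Q=0$ on its support.

### 2.2 Almost every loss

We make two assumptions throughout.

- **(L)** The base loss $\ell_0$ is real analytic. For some $\beta>0$ and all large $|\theta|$, both $\ell_0(\theta)$ and $|\nabla\ell_0(\theta)|$ are at least $|\theta|^\beta$.
- **(K)** The kernel $\kappa$ is positive semidefinite, characteristic and real analytic, with bounded derivatives of every order $j\ge0$.

Assumption (K) covers the squared exponential (SE) and inverse multiquadric kernels. Assumption (L) covers the squared loss with weight decay for tanh networks of any depth. Indeed, the norm of the last layer is at most $C(1+|\nabla\ell_0|)$. The norm of each earlier layer is at most $C|\nabla\ell_0|$ plus a polynomial in the norms of the later ones.

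Fix an SE kernel $\kappa_0$, and let $h$ be a centred Gaussian process with covariance $\kappa+\kappa_0$. We study the loss

$$\ell=\ell_0+\varepsilon h,\qquad 0<\varepsilon\le1.$$

All probabilities refer to $h$. Since $\ell_0$ and $\varepsilon$ are arbitrary, an almost sure statement concerns almost every loss, in the spirit of prevalence (Hunt et al., 1992). Bounds in terms of $\varepsilon$ amount to a smoothed analysis (Spielman and Teng, 2004). The perturbation is itself analytic. If $\kappa$ is SE, one may take $\kappa_0=\kappa$.

### 2.3 Earlier work

**Convergence of noise-free flows.** The known guarantees use additional structure. Chizat and Bach (2018) use homogeneity, and Arbel et al. (2019) assume a bound along the trajectory. Chizat et al. (2026) treat Coulomb and Riesz kernels with positive targets. Lin and Rigollet (2026) prove global convergence to the uniform measure on a closed manifold, for kernels diagonal in a Laplace eigenbasis and no loss term. Logarajah et al. (2026) obtain benign landscapes in one dimension when the particle weights are also optimised.

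**Discreteness of stationary measures.** Finite support is known for analytic interactions on the line (Fellner and Raoul, 2010). It is also known for minimisers of interactions whose Hessian vanishes at the origin (Carrillo et al., 2017), a class that excludes the SE kernel. For attention dynamics, Álvarez-López et al. (2026) prove finiteness on the circle. In higher dimensions they prove singularity results, and atomicity for parameter sets that depend on the measure.

**Polylogarithmic support.** The closest quantitative results concern the nonparametric maximum likelihood estimator. Its support is logarithmic in one dimension (Polyanskiy and Wu, 2020), but can be arbitrarily large for bounded data in higher dimensions (Polyanskiy and Sellke, 2025). Jiang (2026) and Han et al. (2026) recover support bounds in all dimensions by using randomness. The latter count complex critical points, as we do. These results concern the optimiser, whereas a flow requires control of all stationary measures at once. For the same reason, moment bounds for the critical points of a single Gaussian field (Gass and Stecconi, 2023) do not suffice.

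## 3 Long-time behaviour of deep repulsive ensembles

### 3.1 Stationary measures: Collapse to few members

**Theorem 1.** *Let $M$ be the supremum of $\#\operatorname{supp}Q$ over all stationary measures $Q$. Then $M<\infty$ almost surely. Moreover, for a constant $C$ that does not depend on $\varepsilon$,*

$$\mathbb P\Big(M\le C\log^{2J(J+1)}(2/\varepsilon)\Big)\ge1-C\varepsilon.$$

*The minimiser $Q^*$ and every limit point of (2) have at most $M$ atoms.*

The proof is in Appendix B. Since $M$ does not depend on $N_E$, members added beyond $M$ end up as duplicates. The difficulty is that $Q$ is an infinite-dimensional parameter which may depend on $h$. We show that if $U_Q$ has too many critical points, its Taylor polynomial is close to a semialgebraic set of large codimension. This event is unlikely enough to allow a union bound over a net of kernel mean embeddings.

### 3.2 Asymptotic distribution: The wrong weights

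Collapse alone does not prevent convergence, because $Q^*$ is finitely supported too. The obstruction lies in the weights.

**Theorem 2.** *Let $Q_0$ have a bounded density with compact support. Almost surely, either $Q^*$ is a point mass or*

$$\inf_{t\ge0}L(Q_t)>L(Q^*)\qquad\text{and}\qquad\inf_{t\ge0}W_2(Q_t,Q^*)>0.$$

The proof occupies Appendices C–E. Uniform and truncated Gaussian initialisations are covered. The density may be tuned to $\ell_0,\kappa,P,\lambda$ and $\varepsilon$, provided it does not depend on $h$.

To compare with Theorem 2 of Wild et al. (2023), initialise $N_E$ members independently from $Q_0$. The law of one member at time $T$ tends to $Q_T$ as $N_E\to\infty$ (Dobrushin, 1979). Their guarantee in the limit of infinitely many particles and infinite time therefore fails almost surely once the KL is removed, unless $Q^*$ is a point mass.

The idea of the proof is to tilt the loss in tiny neighbourhoods of the atoms of $Q^*$. The tilt moves the atoms, which changes their mutual repulsion and hence the optimal weights. The flow notices the tilt only after nearly all particles have chosen an atom, so its weights barely change. The two sets of weights can therefore agree only on a null set of losses. Most of the work goes into controlling particles that linger near saddle points, where they amplify perturbations exponentially and pass them on to the rest of the ensemble.

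The results have limitations. Theorem 2 gives no lower bound on the size of the gap, and it does not cover initial densities with unbounded support. The bound in Theorem 1 grows rapidly with $J$, so it describes the large-ensemble limit and says nothing about a handful of large networks. Analyticity excludes ReLU activations.

## 4 Examples

In this section $\kappa$ is SE and $P=\mathcal N(0,I)$.

**The exception for point masses is needed.** Take $\ell_0=|\theta|^2$ with $\lambda$ and $\varepsilon$ small. With probability close to one, $\nabla^2\ell\succeq I$ on a ball containing the trajectories and the support of $Q^*$. The interaction is $O(\lambda)$-Lipschitz, so (2) contracts in $W_2$ and converges to $Q^*$. Here $U^*$ is strictly convex on the ball, and $Q^*$ is a point mass.

**The null set is not empty.** Take $J=1$, $\ell=(\theta^2-1)^2$, small $\lambda$ and a symmetric initial density. For symmetric $Q$, the function $U_Q$ has a local maximum at $0$, two global minima near $\pm1$, and no other critical points. Half of the mass enters each well. Every limit point $Q$ is then supported on $\arg\min U_Q$, and so equals $Q^*$ (Appendix A). Here symmetry forces the correct weights.

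**A quadratic base loss does not help.** The next result shows that Theorem 2 gives failure, with high probability, for small perturbations of a quadratic loss. It also shows that Theorem 1 is sharp up to the exponent.

**Proposition 1.** *Let $J\ge2$, $\ell_0=|\theta|^2$ and $\lambda\|\mu_{\delta_0}-\mu_P\|_\kappa^2>J$. For small $\varepsilon$, with probability at least $1-C\varepsilon$,*

$$\#\operatorname{supp}Q^*\ge c\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{J-1}.$$

## 5 Conclusion

An analytic MMD makes the lifted objective strictly convex, but for almost every loss it does not give an exact method of uncertainty quantification. The ensemble collapses to boundedly many distinct members, and it misses the target whenever the target has more than one atom. Exactness requires a further mechanism that keeps exchanging mass between clusters, such as the noise supplied by the KL.

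## References

- Álvarez-López, A., Geshkovski, B. and Ruiz-Balet, D. (2026). Perceptrons and localization of attention's mean-field landscape. arXiv:2601.21366.
- Arbel, M., Korba, A., Salim, A. and Gretton, A. (2019). Maximum mean discrepancy gradient flow. *NeurIPS*.
- Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.
- Basu, S. and Lerario, A. (2023). Hausdorff approximations and volume of tubes of singular algebraic sets. *Math. Ann.*
- Carrillo, J. A., Figalli, A. and Patacchini, F. S. (2017). Geometry of minimizers for the interaction energy with mildly repulsive potentials. *Ann. Inst. H. Poincaré C*.
- Chizat, L. and Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.
- Chizat, L., Colombo, M., Colombo, R. and Fernández-Real, X. (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
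- Dobrushin, R. L. (1979). Vlasov equations. *Funct. Anal. Appl.*
- Fellner, K. and Raoul, G. (2010). Stable stationary states of non-local interaction equations. *Math. Models Methods Appl. Sci.*
- Gass, L. and Stecconi, M. (2023). The number of critical points of a Gaussian field: finiteness of moments. arXiv:2305.17586.
- Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.
- Harvey, F. R. and Lawson, H. B. (2001). Finite volume flows and Morse theory. *Ann. of Math.*
- Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS*.
- Jiang, H. (2026). Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088.
- Knoblauch, J., Jewson, J. and Damoulas, T. (2022). An optimization-centric view on Bayes' rule. *JMLR*.
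- Lakshminarayanan, B., Pritzel, A. and Blundell, C. (2017). Simple and scalable predictive uncertainty estimation using deep ensembles. *NeurIPS*.
- Lin, Z. and Rigollet, P. (2026). Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.
- Lloyd, N. G. (1979). Remarks on generalising Rouché's theorem. *J. London Math. Soc.*
- Logarajah, T. J., Knoblauch, J. and Sharrock, L. (2026). On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.
- Lu, J., Lu, Y. and Nolen, J. (2019). Scaling limit of the Stein variational gradient descent: the mean field regime. *SIAM J. Math. Anal.*
- Mañé, R. (1977). Characterizations of AS diffeomorphisms. *Lecture Notes in Math.* 597.
- Milnor, J. (1964). On the Betti numbers of real varieties. *Proc. AMS*.
- Palis, J. and de Melo, W. (1982). *Geometric Theory of Dynamical Systems*. Springer.
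- Palmer, K. J. (1984). Exponential dichotomies and transversal homoclinic points. *J. Differential Equations*.
- Polyanskiy, Y. and Sellke, M. (2025). Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193.
- Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. Preprint.
- Smale, S. (1961). On gradient dynamical systems. *Ann. of Math.*
- Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM*.
- Wild, V. D., Ghalebikesabi, S., Sejdinovic, D. and Knoblauch, J. (2023). A rigorous link between deep ensembles and (variational) Bayesian methods. *NeurIPS*.
- Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.

## A Preliminaries

Positive constants $c$ and $C$ may change from line to line.

**The Gaussian process.** Let $\mathcal H$ be the RKHS of $\kappa+\kappa_0$, which is the Cameron–Martin space of $h$. The RKHSs of $\kappa$ and $\kappa_0$ embed into $\mathcal H$ with norm at most one, and $\mathcal H$ embeds into every $C_b^j(\mathbb R^J)$. If $\kappa_0$ has lengthscale $s$, its RKHS has the orthonormal basis

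$$e_\alpha(\theta)=\frac{\theta^\alpha e^{-|\theta|^2/2s^2}}{s^{|\alpha|}\sqrt{\alpha!}}.$$

Put $E_n=\operatorname{span}\{e_\alpha:|\alpha|\le n\}$. The union of these spaces is dense in $C^1$ on every ball, and it interpolates arbitrary 2-jets at finitely many points. Hence the 2-jets of $h$ at distinct points are jointly non-degenerate.

By Cauchy's estimates for the covariance, $\partial^\alpha h(\theta)/\alpha!$ has standard deviation at most $C^{1+|\alpha|}$, locally uniformly in $\theta$. The same bound holds for the Taylor coefficients of functions in the unit ball of $\mathcal H$. So $h$ has analytic paths, and all elements of $\mathcal H$ are analytic.

**Confinement.** The Sobolev norms of $h$ on unit balls have uniformly bounded moments of every order. By Sobolev embedding,

$$G:=\sup_\theta\frac{|h(\theta)|+|\nabla h(\theta)|}{(1+|\theta|)^{\beta/2}}$$

has finite moments of every order. Thus $\ell$ and $|\nabla\ell|$ tend to infinity almost surely.

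The gradient of $U_Q-\ell$ is bounded uniformly in $Q$. All critical points of all $U_Q$ therefore lie in one ball, whose radius can be chosen independently of $h$ and $\varepsilon$ on the event $\{\varepsilon G\le1\}$. For the same reason, large sublevel sets of $\ell$ are invariant under (2), so (2) has a unique global solution. Since

$$\tfrac d{dt}L(Q_t)=-\int|\nabla U_{Q_t}|^2\,dQ_t,$$

LaSalle's principle shows that its limit points are stationary.

**Optimality.** The minimiser exists and is unique (Wild et al., 2023, Appendix A). We have the identity

$$L(Q')-L(Q)=\int U_Q\,d(Q'-Q)+\lambda\|\mu_{Q'}-\mu_Q\|_\kappa^2.$$

Applied along mixtures, it shows that $Q=Q^*$ if and only if $Q$ is supported on $\arg\min U_Q$. In particular, $Q^*$ is stationary and

$$\lambda\|\mu_Q-\mu_{Q^*}\|_\kappa^2\le L(Q)-L(Q^*).\tag{3}$$

**Null sets.** We use two standard principles. The first is Bulinskaya's lemma (Azaïs and Wschebor, 2009, Chapter 6).

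**Lemma 1.** *Let $F$ be a Gaussian field with $C^1$ paths on a manifold of dimension $a$, with values in $\mathbb R^b$, where $b>a$. If each $F(x)$ is non-degenerate, then almost surely $F$ has no zero.*

**Lemma 2.** *Let $Z$ be a measurable set of losses and $E\subset\mathcal H$ a finite-dimensional subspace. Almost surely on $\{\ell\in Z\}$, the origin is a Lebesgue density point of $\{e\in E:\ell+e\in Z\}$.*

*Proof.* Write $h$ as a standard Gaussian vector in $E$ plus an independent remainder. Condition on the remainder and apply Lebesgue's density theorem. ∎

## B Collapse of stationary measures

We first bound the Gaussian measure of a tube around a projected variety. Basu and Lerario (2023) bound tubes around varieties themselves, but eliminating our auxiliary variables would raise the degree too much. We instead adapt Vitushkin's method of counting grid cells (see Yomdin and Comte, 2004).

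**Lemma 3.** *Let $V\subset\mathbb R^N\times\mathbb R^k$ be the common zero set of polynomials of degree at most $d$. Suppose that its projection $\Sigma\subset\mathbb R^N$ has dimension at most $N-n$, where $n\ge1$. For $\xi\sim\mathcal N(0,I_N)$ and every integer $m\ge4dN$,*

$$\mathbb P\Big(\operatorname{dist}(\xi,\Sigma)<\frac1{mN}\Big)\le4(2d)^k\Big(\frac{2dN}m\Big)^n.$$

*Proof.* Let $\Psi$ be the standard normal distribution function, and let $u$ be uniform on $(0,1)^N$. The hyperplanes $\Psi(y_j)=(u_j+a)/m$, for $0\le a<m$, cut $\mathbb R^N$ into closed cells of Gaussian measure at most $m^{-N}$. A *flat* is an intersection of at most one such hyperplane for each $j$. There are $\binom Ni m^{N-i}$ flats of dimension $i$. For almost every $u$, those with $i<n$ miss $\Sigma$, because every projection of $\Sigma$ onto $N-i$ coordinates is null.

Let $b$ denote the sum of the Betti numbers. For closed semialgebraic sets, Mayer–Vietoris gives

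$$b(A_1)+b(A_2)\le b(A_1\cup A_2)+b(A_1\cap A_2).$$

Cutting along the hyperplanes, one coordinate after another, yields

$$\sum_{\text{cells }S}b\big(V\cap(S\times\mathbb R^k)\big)\le\sum_{\text{flats }F}b\big(V\cap(F\times\mathbb R^k)\big).$$

By Milnor (1964), a flat of dimension $i$ contributes at most $d(2d-1)^{i+k-1}\le(2d)^{i+k}$. The cells that meet $\Sigma$ therefore have total Gaussian measure at most

$$\sum_{i\ge n}\binom Ni m^{-i}(2d)^{i+k}\le2(2d)^k(2dN/m)^n.$$

Two points at distance less than $1/(mN)$ are separated by the random grid with probability at most $1/\sqrt{2\pi}<1/2$. Fubini's theorem completes the proof. ∎

### B.1 Proof of Theorem 1

Fix a closed ball $B$. We prove the following claim, with constants independent of $n$ and $\varepsilon$.

> For every integer $n\ge C\log^{J+1}(2/\varepsilon)$, with probability at least $1-Ce^{-n}$, every $U_Q$ with $Q\in\mathcal P(B)$ has at most $Cn^{2J}$ critical points in $B$.

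Letting $n\to\infty$ for each ball of integer radius gives $M<\infty$ by confinement. The quantitative statement follows by taking the smallest admissible $n$ and using $\mathbb P(\varepsilon G>1)\le C\varepsilon$.

**Step 1: Localisation.** Cover $B$ by finitely many small balls and rescale one of them to the unit ball. It suffices to count critical points there. For $f=\sum f_\alpha z^\alpha$, put $\|f\|_A=\sum|f_\alpha|e^{3|\alpha|}$. If the balls are small enough, Appendix A gives

$$\|\ell_0\|_A\le C,\qquad\mathbb E\|h\|_A\le C,\qquad\|\cdot\|_A\le C\|\cdot\|_{\mathcal H}.$$

After discarding an event of probability at most $Ce^{-n}$, we may assume that $\|U_Q\|_A\le e^n$ for all $Q$.

Let $\Pi$ denote Taylor truncation at degree $n^2$. Put $p=\Pi U_Q$ and $\eta=e^{-n^2}$. On the complex ball $|z|\le2$ we have

$$|\nabla U_Q-\nabla p|\le e^{n-2n^2}<\eta,$$

and the derivatives of $p$ up to order three are at most $Ce^n$.

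**Step 2: Many critical points force near-degeneracy.** Suppose that $U_Q$ has more than $n^{2J}$ critical points in the unit ball. Let $W$ be the union of those components of $\{z\in\mathbb C^J:|z|<2,\ |\nabla p(z)|<\eta\}$ that meet $\{|z|\le1\}$. It contains all these critical points.

If $W\subset\{|z|<7/4\}$, then $|\nabla p|=\eta$ on $\partial W$. By Rouché's theorem in several variables (Lloyd, 1979), $\nabla U_Q$ and $\nabla p$ would have the same finite number of zeros in $W$, counted with multiplicity. Bézout's theorem bounds this number by $n^{2J}$, a contradiction. So some component of $W$ reaches $|z|=7/4$.

In this component choose $z_i$ with $|z_i|=1+i/(4n)$, for $1\le i\le2n$. By connectedness, it also contains a point $z_i+\sqrt\eta\,v_i$ with $|v_i|=1$. Taylor's formula gives

$$|\nabla p(z_i)|+|\nabla^2p(z_i)v_i|\le Ce^n\sqrt\eta.\tag{4}$$

Put $\tau=\eta^{1/12}$. We retain $n$ of the points in one of two ways.

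- *Complex case:* $n$ of the points have $|\operatorname{Im}z_i|>\tau$. We keep these.
- *Real case:* $n$ of the points have $|\operatorname{Im}z_i|\le\tau$. We replace each by its real part, and $v_i$ by the larger of its real and imaginary parts, normalised. Then (4) holds with right-hand side $Ce^n\tau$.

**Step 3: Exact degeneracy.** Let $\zeta_1,\zeta_2,\dots$ list the retained points and their conjugates without repetition. Define $\chi(t)=10t^3-15t^4+6t^5$ and

$$l_i(z)=\prod_{j\ne i}\frac{(z-\zeta_j)\cdot\overline{(\zeta_i-\zeta_j)}}{|\zeta_i-\zeta_j|^2}.$$

Let $q_i$ be quadratic polynomials, conjugate at conjugate nodes. Then $q=\sum_i\chi(l_i)q_i$ is a real polynomial of degree at most $10n$ that agrees with $q_i$ to second order at $\zeta_i$.

For a unit vector $v$ and any vector $y$, the symmetric matrix $y\bar v^\top+\bar vy^\top-(v^\top y)\bar v\bar v^\top$ maps $v$ to $y$ and has norm at most $3|y|$. We can therefore prescribe $\nabla q(z_i)$ and $\nabla^2q(z_i)v_i$ freely. We choose them to equal the corresponding values for $p$.

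Distinct nodes are at least $1/(8n)$ apart, except for conjugate pairs, which are at least $2\tau$ apart. Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients. Then $\|\chi(l_i)\|_1\le n^{Cn}\tau^{-5}$ in the complex case, and $\|\chi(l_i)\|_1\le n^{Cn}$ in the real case. Since $\sqrt\eta=\tau^6$, both cases give

$$\|q\|_1\le n^{Cn}e^{-n^2/12}.\tag{5}$$

Let $N=\binom{n^2+J}J$ be the dimension of the space of real polynomials $f$ of degree at most $n^2$. In each case, define a real variety $V$ in the variables $(f,z,v,t)$, with $t\in\mathbb R$, by

$$\nabla f(z_i)=0,\quad\nabla^2f(z_i)v_i=0,\quad|v_i|^2=1\quad(i\le n),\qquad t\prod_{i<j}|\zeta_i-\zeta_j|^2=1.$$

The degrees are at most $d=4n^2$, and there are $k\le5nJ$ real variables besides $f$.

In the complex case, $(z,v)$ ranges over a set of dimension $n(4J-1)$. By the interpolation above, each $(z,v)$ imposes $4nJ$ independent real linear conditions on $f$. In the real case these numbers are $n(2J-1)$ and $2nJ$. So the projection $\Sigma$ of $V$ to the variable $f$ has dimension at most $N-n$. By construction, $p-q\in\Sigma$.

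**Step 4: The Gaussian norm.** Define $\|f\|_*=\min\{\|g\|_{\mathcal H}:\Pi g=f\}$. In the rescaled coordinates $\kappa_0$ is still SE, and

$$z^\alpha=s^{|\alpha|}\sum_\gamma\frac{\sqrt{(\alpha+2\gamma)!}}{2^{|\gamma|}\gamma!}\,e_{\alpha+2\gamma}(z).$$

Only terms with $|\alpha+2\gamma|\le n^2$ survive $\Pi$. For these, $(\alpha+2\gamma)!\le n^{2|\alpha|}4^{|\gamma|}(\gamma!)^2$. Hence $\Pi$ maps $\mathcal H$ onto the polynomials of degree at most $n^2$, and $\|z^\alpha\|_*\le\sqrt N(sn)^{|\alpha|}$. It follows that $\Pi h$ is a standard Gaussian vector for the Euclidean norm $\|\cdot\|_*$. By (5) and $\deg q\le10n$,

$$\|q\|_*\le n^{Cn}e^{-n^2/12}.$$

Choose $m=n^{C_1}$, with an integer $C_1$ so large that the bound in Lemma 3 is at most $e^{-2n}$. Put $r=1/(mN)$. For $n$ as in the claim, $\|q\|_*\le\varepsilon r/3$.

**Step 5: The union bound.** Cover $B$ by finitely many balls on which the analytic map $\theta\mapsto\kappa(\cdot,\theta)\in\mathcal H$ is within $Ce^{-j}$ of its Taylor polynomial of degree $j$, for all $j\ge1$. The bounded set $\{2\lambda(\mu_Q-\mu_P):Q\in\mathcal P(B)\}$ is then within $Ce^{-j}$ of a subspace of dimension at most $Cj^J$. It therefore has an $(\varepsilon r/3)$-net in $\mathcal H$ of cardinality at most

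$$\exp\big(C\log^{J+1}(n/\varepsilon)\big)\le e^n.$$

If some $U_Q$ has more than $n^{2J}$ critical points in the unit ball, then

$$\operatorname{dist}_*\Big(\Pi h,\ \varepsilon^{-1}\big(\Sigma-\Pi(\ell_0+g)\big)\Big)<r$$

for some net point $g$ and one of the two sets $\Sigma$. Affine changes of the variable $f$ preserve the hypotheses of Lemma 3. The probability of this event is therefore at most $2e^ne^{-2n}$, which proves the claim. ∎

### B.2 Proof of Proposition 1

Let $Q^\circ$ be the minimiser for $\varepsilon=0$. It is compactly supported, and it is rotation invariant by uniqueness. It differs from $\delta_0$, because $P$ has a smaller objective value than $\delta_0$. The event $\{G\le\varepsilon^{-1/2}\}$ has probability at least $1-C\varepsilon$. On it, (3) for $\ell_0$ gives

$$\lambda\|\mu_{Q^*}-\mu_{Q^\circ}\|_\kappa^2\le\varepsilon\int h\,d(Q^\circ-Q^*)\le C\sqrt\varepsilon.$$

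Suppose that $Q^*$ has $m$ atoms. By counting dimensions, a nonzero homogeneous polynomial $u$ of some degree $2\le k\le Cm^{1/(J-1)}$ vanishes on them. Normalise $u$ to have mean square one on the unit sphere. Its Hermite expansion gives

$$\sum_\alpha\alpha!\,u_\alpha^2\le\int u^2\,dP=\int|\theta|^{2k}\,dP\le k^{Ck}.$$

Thus $F=u^2\kappa(\cdot,0)$ satisfies $\|F\|_\kappa\le k^{Ck}$. We have $\int F\,dQ^*=0$, while rotation invariance gives $\int F\,dQ^\circ\ge c^k$. Hence $k^{-Ck}\le C\varepsilon^{1/4}$, which yields the stated bound on $m$. ∎

## C Non-degeneracy of the global minimiser

A function is **Morse–Smale** if its critical points are non-degenerate and the stable and unstable manifolds $W^s,W^u$ of its gradient flow intersect transversally. By Theorem 1, we can write $Q^*=\sum_{i=1}^mw_i\delta_{a_i}$ with distinct $a_i$ and $w_i>0$.

**Lemma 4.** *The following hold almost surely.*

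1. *$\arg\min U^*=\{a_1,\dots,a_m\}$.*
2. *All critical points of $U^*$ are non-degenerate.*
3. *$\nabla_2\kappa(a_j,a_i)\ne\nabla_2\kappa(a_i,a_i)$ for $i\ne j$.*
4. *$U^*$ is Morse–Smale.*

*Proof.* Fix $m$. For $Q=\sum w_i\delta_{a_i}$, the optimality conditions include

$$\nabla U_Q(a_i)=0\quad(1\le i\le m),\qquad U_Q(a_i)=U_Q(a_1)\quad(2\le i\le m).\tag{6}$$

These are $mJ+m-1$ equations in as many unknowns $(a,w)$.

- If 1 fails, a further point $z$ satisfies $\nabla U_Q(z)=0$ and $U_Q(z)=U_Q(a_1)$. This adds $J$ unknowns and $J+1$ equations.
- If 2 fails, then $\nabla^2U_Q(z)v=0$ for a unit vector $v$, where $z$ is an atom or a further point with $\nabla U_Q(z)=0$. This again adds one more equation than unknowns.
- If 3 fails, then $a$ lies in a fixed analytic set. This set is proper, since otherwise $\nabla_1\nabla_2\kappa=0$ and $\kappa$ would not be characteristic. So it is covered by countably many hypersurfaces, and we lose one unknown.

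In each case, the random parts of the equations are linearly independent functionals of the 2-jets of $h$ at distinct points. Lemma 1 proves statements 1–3.

For statement 4 we adapt the classical transversality argument (Smale, 1961; Palis and de Melo, 1982). Call a connecting orbit *$\rho$-isolated* if it keeps distance at least $\rho$ from all critical points other than its ends. Every connecting orbit is $\rho$-isolated for some rational $\rho>0$. Let $Z_\rho$ be the set of losses for which statements 1 and 2 hold but transversality fails along a $\rho$-isolated orbit. By Lemma 2, it suffices to show that each $\ell\in Z_\rho$ has an $n$ such that $\ell+e\notin Z_\rho$ for almost every small $e\in E_n$.

We first check that $U^*$ depends smoothly on $e$. Let $(\dot a,\dot w)$, with $\sum\dot w_i=0$, lie in the kernel of the Jacobian of (6). Let $\dot\mu$ be the corresponding variation of $\mu_Q$. Pairing the linearised equations with $w_i\dot a_i$ and $\dot w_i$ gives

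$$\sum_iw_i\,\dot a_i^\top\nabla^2U^*(a_i)\dot a_i+2\lambda\|\dot\mu\|_\kappa^2=0.$$

So $\dot a=0$, and then $\dot w=0$ because $\kappa$ is characteristic. The implicit function theorem gives a solution of (6) that is smooth in $e$. By statements 1 and 2, its atoms remain the global minima of $U_Q$, so it remains the minimiser. If $e$ and $\nabla e$ vanish at the atoms, the solution does not move and $U^*$ becomes $U^*+e$.

As $e$ varies, the stable and unstable manifolds sweep out submanifolds $\mathcal W^s,\mathcal W^u$ of $\mathbb R^J\times E_n$. Let $\gamma$ be a connecting orbit at $e=0$, and let $\xi_0\ne0$ be orthogonal to both $W^s$ and $W^u$ at $\gamma_0$. The solution of $\dot\xi_t=\nabla^2U^*(\gamma_t)\xi_t$ decays exponentially in both time directions. Adding $e$ to $U^*$ displaces the two manifolds relative to each other along $\xi_0$. To first order and up to sign, the displacement is the Melnikov integral (Palmer, 1984)

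$$\int_{\mathbb R}\xi_t\cdot\nabla e(\gamma_t)\,dt.$$

Since $\xi_0\perp\dot\gamma_0$, some smooth function vanishes on $\gamma$ near $\gamma_0$ and has gradient $\xi_0$ at $\gamma_0$. Multiplying it by a small nonnegative bump gives an $e$ with nonzero integral. By approximation and interpolation, the same holds for some $e\in\bigcup_nE_n$ with vanishing 1-jets at the atoms. The possible $\xi_0$ span a finite-dimensional space, so $\mathcal W^s$ and $\mathcal W^u$ are transversal at $(\gamma_0,0)$ for all large $n$.

A sequence of $\rho$-isolated orbits cannot break at an intermediate critical point. Modulo time shifts, these orbits therefore form a compact set, and as $e\to0$ those of the perturbed potential accumulate only on this set. So for one $n$ and all small $e\in E_n$, the manifolds $\mathcal W^s$ and $\mathcal W^u$ are transversal along all $\rho$-isolated orbits. A failure of transversality of $W^s$ and $W^u$ along such an orbit makes $e$ a critical value of the projection $\mathcal W^s\cap\mathcal W^u\to E_n$. By Sard's theorem, these values form a null set. ∎

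## D Sensitivity of perturbed Morse–Smale flows

Let $f$ be a smooth Morse–Smale function such that $f$ and $|\nabla f|$ tend to infinity. Let $\phi_t$ be the flow of $-\nabla f$. A **$\rho$-flow** is the flow $\psi_{s,t}$ of a field $v_t$, piecewise continuous in time, with

$$\sup_t\|v_t+\nabla f\|_{C^1_b}\le\rho.$$

We write $\psi_t=\psi_{0,t}$, and $D$ denotes the spatial derivative. For $\rho\le1$, large sublevel sets of $f$ are invariant.

**Lemma 5.** *For each compact set $K$ there are $\rho,c,C>0$ such that every $\rho$-flow satisfies, for $0\le s\le t$ and $x\in K$,*

$$\|D\psi_{s,t}(\psi_sx)\|\le Ce^{-cs}\|D\psi_t(x)\|+Ce^{-c(t-s)},\tag{7}$$

$$\int_K\|D\psi_t(x)\|\,dx\le C.\tag{8}$$

The proof of (7) uses the characterisation of transversality by the absence of bounded adjoint solutions (Mañé, 1977). Estimate (8) is related to the finite-volume property of Harvey and Lawson (2001).

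*Proof of (7).* Along a trajectory $x_r$ starting in $K$, consider solutions of $\dot\xi_r=-Dv_r(x_r)^\top\xi_r$. We claim that for some $n$ and $\rho$,

$$|\xi_s|\le\tfrac12\max_{|r-s|\le n}|\xi_r|\qquad(s\ge n).\tag{9}$$

Otherwise, let $n\to\infty$ and $\rho\to0$. Arzelà–Ascoli gives a complete bounded orbit of $\phi$ with a nonzero bounded adjoint solution. Its pairing with any solution of the linearised flow is constant. Tangent vectors of $W^s$ decay forwards in time, and those of $W^u$ decay backwards. So the adjoint solution is orthogonal to both, which contradicts transversality.

Now take $\xi_r=D\psi_{r,t}(x_r)^\top\xi$ with $|\xi|=1$. Starting from $s$, repeatedly move to a maximiser in (9), until we are within $n$ of $0$ or of $t$. Each move has length at most $n$ and at least doubles the norm. Hence $|\xi_s|\le Ce^{-cs}|\xi_0|+Ce^{-c(t-s)}$, which is (7). ∎

*Proof of (8).* Let $E$ be a subspace of dimension $k$. A *$\rho$-sheet at $(y,E)$* is a Borel subset $\Gamma$ of the ball $B(y,\rho)$ whose secants all make an angle at most $\rho$ with $E$. It is part of a Lipschitz graph over $E$, and for $k=0$ it is a point. Call $(y,E)$ *good* if, for some $\rho$ and $C$,

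$$\int_\Gamma\|D\psi_t\|\,d\mathrm{vol}_k\le C$$

for all $\rho$-flows, all $\rho$-sheets $\Gamma$ at $(y,E)$ and all $t\ge0$. Goodness has three properties.

- It is an open condition on $(y,E)$.
- If $E'\subset E$ and $(y,E')$ is good, so is $(y,E)$. Slice the sheet over cosets of $E'$ and use Fubini's theorem.
- If $(\phi_Ty,D\phi_T(y)E)$ is good, so is $(y,E)$. For small $\rho$, the map $\psi_T$ is $C^1$-close to $\phi_T$ and carries sheets to sheets.

We claim that $(y,E)$ is good whenever $y\in W^s(z)$ for a critical point $z$ and $E+T_yW^s(z)=\mathbb R^J$. Taking $E=\mathbb R^J$ and covering $K$ then gives (8).

Let $E^u$ and $E^s$ be the sums of the negative and of the positive eigenspaces of $H=\nabla^2f(z)$. Choose $E'\subset E$ complementary to $T_yW^s(z)$. By the inclination lemma (Palis and de Melo, 1982), $(\phi_Ty,D\phi_T(y)E')\to(z,E^u)$. So it suffices to show that $(z,E^u)$ is good. We use induction on $f(z)$ and put $k=\dim E^u$. If $k=0$, the flow contracts near $z$ and the claim is immediate. Assume from now on that $k\ge1$.

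*Expansion near $z$.* Let $\nu$ be the smallest absolute eigenvalue of $H$. Choose $r'>r>0$ such that two conditions hold for small $\rho$. First, $\|Dv_t+H\|\le\nu/10$ on $\bar B(z,r')$. Second, trajectories starting in $\bar B(z,r)$ stay in $\bar B(z,r')$ for unit time.

Let $d=d^u+d^s$ be a tangent vector, or a difference of two trajectories, in $\bar B(z,r')$. The cone $|d^s|\le|d^u|$ is forward invariant. Inside it, $|d^u|$ grows at rate at least $\nu/2$. Outside it, $|d^s|$ decreases.

Let $\Gamma$ be a $\rho$-sheet at $(z,E^u)$, and consider a point of $\Gamma$ that stays in $\bar B(z,r')$ until time $n$. All $k$ singular values of $D\psi_n$ on the tangent plane of $\Gamma$ are at least $ce^{\nu n/2}$. Nonzero vectors in $(D\psi_n)^{-1}E^s$ stay outside the cone, so they are not expanded and are uniformly transversal to that plane. Therefore

$$\|D\psi_n\|\le Ce^{-(k-1)\nu n/2}\operatorname{Jac}(\psi_n|_\Gamma).\tag{10}$$

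The image of all such points under $\psi_n$ is a bounded 1-Lipschitz graph over $E^u$, so its volume is at most $C$. By (10) and the area formula, the points that lie in $\bar B(z,r)$ at all integer times up to $t$ contribute at most $C$ to the integral.

*Leaving $z$.* Let $\Gamma_n\subset\Gamma$ consist of the points whose first integer time outside $\bar B(z,r)$ is $n$. Let $F$ be the set of $y$ with $|y-z|\ge r$ whose backward $\phi$-orbit lies in $\bar B(z,r')$. It is a compact subset of $W^u(z)\setminus\{z\}$. By transversality and induction, $(y,T_yW^u(z))$ is good for every $y\in F$.

As $\rho\to0$, the exit times tend to infinity, so the sets $\psi_n\Gamma_n$ accumulate only on $F$. Suppose also that two points of $\psi_n\Gamma_n$ tend to $y\in F$ and that their normalised difference tends to $d$. Then $D\phi_{-t}(y)d$ lies in the cone for all $t\ge0$. It therefore decays, and so $d\in T_yW^u(z)$. By compactness of $F$, for small $\rho$ every $\psi_n\Gamma_n$ is a union of admissible sheets at a fixed finite collection of good pairs. Thus

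$$\int_{\psi_n\Gamma_n}\|D\psi_{n,t}\|\,d\mathrm{vol}_k\le C\qquad(n\le t).\tag{11}$$

If $k\ge2$, then (10) and (11) bound the contribution of $\Gamma_n$ by $Ce^{-\nu n/2}$, which is summable.

If $k=1$, then $W^u(z)\setminus\{z\}$ consists of two orbits, and transversality forces both to end at local minima. So $\|D\psi_{n,t}\|\le Ce^{-c(t-n)}$ near $F$. The contribution of $\Gamma_n$ is then at most $Ce^{-c(t-n)}$, which is summable over $n\le t$. ∎

## E Asymptotic analysis: Proof of Theorem 2

The measures $Q_t$ are supported in a fixed compact set, and $L(Q_t)$ decreases. If either inequality in Theorem 2 fails, then $L(Q_t)\to L(Q^*)$, and so $Q_t\to Q^*$ by (3).

Let $Z$ be the set of losses for which $Q_t\to Q^*$ and $Q^*$ is not a point mass. Suppose that $\mathbb P(\ell\in Z)>0$. Let $\mathcal E$ be the countable set of finite rational combinations of the $e_\alpha$. By Theorem 1 and Lemmas 2 and 4, we can fix an analytic $\ell\in Z$ with two properties.

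- The minimiser is $Q^*=\sum_{i=1}^mw_i\delta_{a_i}$ with $m\ge2$, and the conclusions of Lemma 4 hold.
- For each $e\in\mathcal E$, there are arbitrarily small $\sigma>0$ with $\ell+\sigma e\in Z$.

Primes denote objects associated with the loss $\ell+\sigma e$. Fix a closed ball $B$ that contains a neighbourhood of the atoms, and all trajectories from $\operatorname{supp}Q_0$ whenever $\sigma\|e\|_{C_b^2}\le1$. We consider $e\in\mathcal E$ with $|\nabla e|\le1$ on $B$.

Below, the constants $c,C,C_T$ do not depend on $e$, $\sigma$ or $t$, and only $C_T$ depends on the auxiliary time $T$. The number $\sigma$ is always small enough in terms of $e$ and $T$.

Let $v_t$ and $v_t'$ be the two velocity fields in (2), and let $\psi_{s,t}$ be the flow of $v$. Put

$$Y_t=X_t'-X_t,\qquad\Delta_t=\mu_{Q'_t}-\mu_{Q_t},\qquad\delta_t=\|\Delta_t\|_\kappa.$$

Then

$$|v_t'-v_t|\le C\delta_t+\sigma|\nabla e|,\qquad\delta_t\le C\int|Y_t|\,dQ_0.\tag{12}$$

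Differentiating $s\mapsto\psi_{s,t}(X_s')$ gives, for $0\le t_0\le t$,

$$X'_t-\psi_{t_0,t}(X'_{t_0})=\int_{t_0}^tD\psi_{s,t}(X_s')\,(v'_s-v_s)(X_s')\,ds.\tag{13}$$

**Step 1: Averaged sensitivity.** Apply Lemma 5 to $f=U^*$ and $K=B$. Choose small disjoint closed balls $B_i\subset B$ centred at the $a_i$, which we call traps. After decreasing $\rho$, the traps are forward invariant for every $\rho$-flow, and the symmetric part of the derivative of its field is at most $-\nu I$ on them, for some $\nu>0$.

For $t\ge T_0$, monotonicity of the two objectives gives

$$L(Q_t)\le L(Q_{T_0}),\qquad L(Q'_t)\le L(Q'_{T_0})+2\sigma\|e\|_\infty.$$

Also $Q'_{T_0}\to Q_{T_0}$ as $\sigma\to0$. By (3), we can fix $T_0$, independently of $e$, such that both fields generate $\rho$-flows after time $T_0$. We can also ensure that $2\lambda\|\nabla^2\Delta_t\|_\infty\le\nu/2$ for $t\ge T_0$.

Consider the field that equals $v'$ before time $s$ and $v$ afterwards. At time $T_0$, it has transported $Q_0$ to a measure with density at most $C$. Apply Lemma 5 to this field from time $T_0$ onwards. For every Borel set $S$ we obtain

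$$\int_S\|D\psi_{s,t}(X_s')\|\,dQ_0\le Ce^{-cs}+C\,Q_0(S)\,e^{-c(t-s)}.\tag{14}$$

For $s\ge T_0$ this combines (7) and (8). For $s<T_0$ it follows from (8) and the bound on derivatives over $[0,T_0]$.

**Step 2: The mean field is stable uniformly in time.** For $T\ge T_0$, let $S_T$ be the compact set of $x\in\operatorname{supp}Q_0$ for which $X_T(x)$ lies in none of the open balls concentric with the traps and of half their radius. Since $Q_t\to Q^*$,

$$\eta_T:=e^{-cT}+Q_0(S_T)\to0\qquad(T\to\infty).$$

For small $\sigma$, each particle outside $S_T$ lies in the same trap under both flows at all times $t\ge T$.

Put $d_t=\sigma+\sup_{s\le t}\delta_s$. For $t\le T$, Grönwall's inequality gives $\sup|Y_t|+d_t\le C_T\sigma$. For $t\ge T$, we use (12)–(14) with $t_0=0$ and split the integral at $T$. This gives

$$\int_{S_T}|Y_t|\,dQ_0\le C_T\sigma+C\eta_Td_t.\tag{15}$$

For the remaining particles and $t\ge T$, contraction in the traps and Taylor's formula give

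$$Y_t\cdot\dot Y_t\le-\tfrac\nu2|Y_t|^2-2\lambda\big(\Delta_t(X_t')-\Delta_t(X_t)\big)+\sigma|Y_t|.$$

By the reproducing property,

$$\int\big(\Delta_t(X_t')-\Delta_t(X_t)\big)\,dQ_0=\delta_t^2\ge0.$$

So $y_t^2:=\int_{S_T^c}|Y_t|^2\,dQ_0$ satisfies

$$\frac12\frac d{dt}y_t^2\le-\frac\nu2y_t^2+\sigma y_t+C\delta_t\int_{S_T}|Y_t|\,dQ_0.$$

Since $d_t$ is nondecreasing and $\sigma\le d_t$, this and (15) yield $y_t^2\le C_T\sigma d_t+C\eta_Td_t^2$. Inserting both bounds into (12) and taking a supremum gives

$$d_t^2\le C_T\sigma d_t+C\eta_Td_t^2.$$

Using one value of $T$ with $C\eta_T\le1/2$, we conclude that

$$\sup_{t\ge0}\delta_t\le C\sigma.\tag{16}$$

**Step 3: A local tilt barely changes the weights of the flow.** Let $T\ge T_0$ be arbitrary again. Fix a smooth function $\omega$, supported in the unit ball and equal to one near the origin. For vectors $b_1,\dots,b_m$ to be chosen in Step 4, and small $r>0$, set

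$$\tilde e_r(\theta)=\sum_ib_i\cdot(\theta-a_i)\,\omega\big((\theta-a_i)/r\big).$$

If the $b_i$ are small, then $|\nabla\tilde e_r|\le1/2$ for all small $r$. Choose $e\in\mathcal E$ within $r$ of $\tilde e_r$ in $C^1(B)$. We claim that

$$\vartheta_T(r):=\int_0^T\!\!\int|\nabla e|\,dQ_s\,ds+\sup_{x\in S_T}\int_0^T|\nabla e(X_s(x))|\,ds\longrightarrow0\qquad(r\to0).$$

The first term tends to zero because $Q_s$ has no atoms.

For the second term, note that (2) is an ordinary differential equation with analytic right-hand side in the Banach space $C(\operatorname{supp}Q_0;\mathbb R^J)$. Each trajectory is therefore analytic in time. A trajectory starting in $S_T$ is not constantly equal to any $a_i$, so it meets the atoms at only finitely many times in $[0,T]$. The time it spends in $\bigcup_i\bar B(a_i,r)$ during $[0,T]$ thus decreases to zero with $r$. This time is upper semicontinuous in $x$, so the convergence is uniform on $S_T$ by Dini's theorem. This proves the claim.

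We have $|\dot Y_s|\le C|Y_s|+C\delta_s+\sigma|\nabla e(X_s)|$. Apply Grönwall's inequality first to $\int|Y_s|\,dQ_0$ and then pointwise. This gives

$$\sup_{S_T}|Y_T|\le C_T\vartheta_T(r)\,\sigma.\tag{17}$$

Let $\chi_i$ be smooth and compactly supported, equal to one on $B_i$ and zero on the other traps. For $t\ge T$, only particles in $S_T$ contribute to $\int\chi_i\,d(Q_t'-Q_t)$. Hence

$$\Big|\int\chi_i\,d(Q_t'-Q_t)\Big|\le C\int_{S_T}|X_t'-\psi_{T,t}X_T'|\,dQ_0+C\int_{S_T}|\psi_{T,t}X_T'-\psi_{T,t}X_T|\,dQ_0.$$

The first term is at most $C\eta_T\sigma$, by (12)–(14) and (16).

For the second term, interpolate along $X_T+\tau Y_T$ with $0\le\tau\le1$. For small $\sigma$, these maps are $C^1$-close to the embedding $X_T$. They therefore push $Q_0$ to measures on $B$ with density at most $C_T$. By (8) and (17), the second term is at most $C_T\vartheta_T(r)\sigma$. Altogether,

$$\sup_{t\ge T}\Big|\int\chi_i\,d(Q_t'-Q_t)\Big|\le\big(C\eta_T+C_T\vartheta_T(r)\big)\sigma.\tag{18}$$

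**Step 4: The same tilt must change the optimal weights.** For $u=(u_1,\dots,u_m)\in(\mathbb R^J)^m$, define

$$g_u=2\lambda\sum_jw_j\,\nabla_2\kappa(\cdot,a_j)\cdot u_j,\qquad(Au)_i=\nabla^2U^*(a_i)u_i+\nabla g_u(a_i).$$

The linear map $A$ is injective, because

$$\sum_iw_i\,u_i\cdot(Au)_i=\sum_iw_i\,u_i^\top\nabla^2U^*(a_i)u_i+\frac{\|g_u\|_\kappa^2}{2\lambda}.$$

Let $u^\circ=(u_1^\circ,0,\dots,0)$, where $u_1^\circ$ is a small nonzero multiple of $\nabla_2\kappa(a_2,a_1)-\nabla_2\kappa(a_1,a_1)$. By statement 3 of Lemma 4,

$$g_{u^\circ}(a_1)\ne g_{u^\circ}(a_2).\tag{19}$$

In Step 3 we take $b=-Au^\circ$.

Now let $\sigma\to0$ along values with $\ell+\sigma e\in Z$. For these values, $Q_t'$ converges to the perturbed minimiser. By (16), the first variation $U'$ at that minimiser tends to $U^*$ in $C^2$, uniformly on $\mathbb R^J$, and $|\nabla U'(a_i)|\le C\sigma$. By statements 1 and 2 of Lemma 4, the perturbed minimiser is $\sum_iw_i'\delta_{a_i'}$, where

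$$a_i'=a_i+\sigma u_i,\qquad|u_i|\le C.$$

Letting $t\to\infty$ in (18) gives $|w_i'-w_i|\le(C\eta_T+C_T\vartheta_T(r))\sigma$. In particular, all $w_i'$ are positive. Expanding the kernel, we obtain in $C^1$

$$U'-U^*=\sigma\Big(e+g_u+O\big(\sigma+\eta_T+C_T\vartheta_T(r)\big)\Big).$$

Optimality requires $\nabla U'(a_i')=0$ and $U'(a_1')=U'(a_2')$. We also have $\nabla U^*(a_i)=0$ and $U^*(a_1)=U^*(a_2)$. Divide the conditions on $U'$ by $\sigma$. Let $\sigma\to0$, then $r\to0$, then $T\to\infty$, along subsequences on which the bounded vector $u$ converges. Since $e(a_i)\to0$ and $\nabla e(a_i)\to b_i$, the limit satisfies

$$Au=-b,\qquad g_u(a_1)=g_u(a_2).$$

The first equation forces $u=u^\circ$, and the second then contradicts (19). Hence $\mathbb P(\ell\in Z)=0$. ∎
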